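# How Many Actions to Add in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a person has to write every action that a reinforcement learning system may take, it is important to know how few actions could ever be enough. We study time-homogeneous MDPs with $S$ states, horizon $H$ and rewards in $[0,1]$, allowing an additive loss $1\le\epsilon\le H$ from the initial distribution. We show that the worst-case number of actions needed is $\Theta(SH/\epsilon)$, provided $S$ exceeds a constant multiple of $H\log(2H/\epsilon)$. The lower bound holds for every expert and every method of choosing where to add actions. The upper bound assumes an ideal expert, and can be met with $O(H/\epsilon)$ actions at each state, however many states there are. With such an expert, no state selection method improves on round robin by more than a constant factor in the worst case.

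## Introduction

Mandel et al. (2017) study an agent that repeatedly picks a state and asks a human to add an action there. Their guarantee for Expected Local Improvement (ELI), Lemma 1 of that paper, assumes that some number $N_\epsilon$ of actions per state comes within $\epsilon$ of the full action space. It concludes that ELI eventually gathers an $\epsilon$-optimal set of actions, but gives no rate. How good a rate could ELI, or any successor, have?

With discounting, an ideal expert needs to write only one action per state. However, their framework has a finite horizon, so the best action depends on the time remaining. An added action can be used at every timestep, and the question is how much reuse is possible. Clearly $H$ actions per state suffice. The standard device of randomizing the horizon gives $\lceil(H/\epsilon)^2\rceil$, which is no improvement when $\epsilon\le\sqrt H$.

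We show that the correct order is $H/\epsilon$. The lower bound comes from explicit domains, and most of our work goes into showing that no domain is substantially harder. For example, at loss $\sqrt H$ the number of actions per state falls from $H$ to $O(\sqrt H)$. To our knowledge, neither the lower bound nor the matching upper bounds were previously known.

## Problem Setup

We use the outcomes representation (Asmuth et al. 2009; Mandel et al. 2017). Each of the $S$ states has a finite but arbitrarily large set $\mathcal A_s$ of ground actions. An action is a distribution over $K$ outcomes. The state and outcome determine the next state and a reward in $[0,1]$, independently of time. Write $r(x)$ and $P(\cdot|x)$ for the mean reward and next-state distribution of $x=(s,a)$. Episodes start from a distribution $\mu$ and have timesteps $0,\dots,H-1$.

A *menu* $B$ is a choice of nonempty sets $B_s\subseteq\mathcal A_s$. It represents all available actions, including the initial ones. Let $V^B_h(s)$ be the optimal $h$-step value using $B$, so that
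$$0\le V^B_{h+1}(s)-V^B_h(s)\le1. \tag{1}$$
Put $v(B)=\sum_s\mu(s)V_H^B(s)$. The *loss* of $B$ is $v(\mathcal A)-v(B)$.

## Main Results

**Theorem 1. (Unavoidable effort)** *Let $1\le\epsilon\le H$, $K\ge3$ and $n\ge1$. For each bound below, there is an MDP with $K$ outcomes and $2n+KH$ states, $n$ of them decision states, in which every menu of loss at most $\epsilon$ has at least that many actions at the decision states:*

*(a) $nH/(1500\epsilon)$, provided $K\ge16\ln(H/\epsilon)$;*

*(b) $c_K\,n\,(H/\epsilon)^{(K-2)/(K-1)}$, where $c_K>0$ depends only on $K$.*

Part (a) gives $\Omega(SH/\epsilon)$ once $S\ge3KH$. Part (b) shows that three outcomes already force growth with $H/\epsilon$. With two outcomes, the two actions with extreme outcome probabilities lose nothing.

**Theorem 2. (Total effort)** *For every MDP and $0<\epsilon\le H$, some menu has loss at most $\epsilon$ and at most $2\pi SH/\epsilon$ actions in total. Given the model and an optimal policy, it can be found by a linear program with at most $SH$ variables.*

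That menu may be very unevenly spread over the states. Surprisingly, uneven allocation is not needed.

**Theorem 3. (Round robin suffices)** *There is an absolute constant $C$ such that, for every MDP and $0<\epsilon\le H$, some menu has loss at most $\epsilon$ and at most $CH/\epsilon$ actions at every state.*[^1]

**Corollary 1. (All states at once)** *For every MDP and $0<\epsilon\le H$, some menu with $O((H/\epsilon)\log(2SH))$ actions per state satisfies $V_h^{\mathcal A}(s)-V_h^B(s)\le\epsilon$ for all $s$ and all $h\le H$.*

Thus, for $1\le\epsilon\le H$ and the best possible expert, the worst-case value of $N_\epsilon$ is $H/\epsilon$ up to this logarithmic factor.

[^1]: Our value of $C$ is enormous. Theorem 2 is the version with a practical constant.

## Details of Related Methods

**Randomized Horizons** Replacing a deadline by a sequence of memoryless phases is a standard technique (Carr 1998). Use $k$ phases, each ending with probability $k/H$ per step. An optimal policy for the resulting random horizon $T$ needs one action per state and phase, and loses at most $\mathbb E|T-H|\le H/\sqrt k$. This is the quadratic bound above. Unfortunately, a better clock of this kind is not available: in continuous time, equal phases minimize the variance for a given mean (Aldous and Shepp 1987).

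**Action Coverings** Chandak et al. (2020) and Zhou and Mannor (2025) bound the loss of a restricted action set in discounted problems through its worst one-step error. In our setting, keeping the optimal action of every $L$th timestep has one-step error up to order $L$. Summing this over an episode gives a vacuous bound.

**Simple Finite-Horizon Policies** Li, Wang, and Yang (2021) and Zhang, Ji, and Du (2022) compare stationary and nonstationary policies up to multiplicative factors, whereas we need a small additive loss. Chatterjee and Ibsen-Jensen (2012) bound memory and period in problems with two choices per state. Our domains share their device of a random wait before a single decision.

**Occupation Measures** We use the classical correspondence between occupation measures and Markov policies (Derman and Strauch 1966). Counting constraints to limit the support of a policy is also classical (Feinberg and Shwartz 1996), as is matching the moments of an occupation measure with few atoms (see Claeys 2014). Our Lemma 1 is a variant of policy splitting (Feinberg and Rothblum 2012) with several discount factors. The recursion in Lemma 3, which subtracts an approximation and continues with the remainder, follows the Bernoulli factory of Keane and O'Brien (1994).

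## Proof of Theorem 1

Every menu has at least $n$ actions at the decision states. We may therefore assume $H>1500\epsilon$ in (a), and that $H/\epsilon$ is large in terms of $K$ in (b).

**The Waiting Task** Fix outcome distributions $p_1,\dots,p_k$ and a function $F:\{0,\dots,H\}\to\mathbb R^K$ with $F(0)=0$, whose coordinates change by at most $1/2$ per step. The agent starts uniformly in one of $n$ waiting states. At each step it moves to the corresponding decision state with probability $1/H$, and otherwise stays. The actions at a decision state are $p_1,\dots,p_k$, and outcome $o$ leads to the start of a deterministic track of $H$ states. The $i$th state of track $o$ pays $\frac12+F_o(i)-F_o(i-1)$. All other rewards are zero.

Choosing $p_j$ with $h$ steps left afterwards earns $h/2+\langle p_j,F(h)\rangle$. Each decision state is reached with each $h\in\{0,\dots,H-2\}$ with probability at least $1/(eHn)$. Suppose there are disjoint sets $I_j\subseteq\{0,\dots,H-2\}$ such that
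$$\sum_{h\in I_j}\min_{i\ne j}\langle p_j-p_i,F(h)\rangle\ge G\qquad\text{for all }j.$$
A menu with at most $nk/2$ actions at the decision states omits at least $nk/2$ of them. Its loss is therefore at least
$$kG/(2eH). \tag{2}$$

**Codeword Tracks** For (a), let $L=2\lceil175\epsilon\rceil$ and $k=\lfloor(H-1)/L\rfloor$, so $kL\ge H/2$. Let $m=\lceil8\ln k\rceil$, and note that $2m\le K$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ holds at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. We can thus greedily choose $k$ words at pairwise distance at least $m/4$. View each word as a set $E_j$ of $m$ (position, bit) pairs, use these pairs as outcomes, and let $p_j$ be uniform on $E_j$.

On $I_j=\{(j-1)L,\dots,jL-1\}$, put $F(h)=\frac12\operatorname{dist}(h,L\mathbb Z)\mathbf 1_{E_j}$. Put $F=0$ elsewhere. The distances sum to $L^2/4$ on each $I_j$, so we may take $G=L^2/32$. Then (2) is at least $L/(128e)>\epsilon$. Hence more than $nk/2\ge nH/(4L)\ge nH/(1500\epsilon)$ actions are needed.

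**Sphere Tour** For (b), consider the unit vectors of $\mathbb R^K$ whose coordinates sum to zero. They form a sphere of dimension $m=K-2\ge1$. For $0<\alpha\le1$, take a maximal $\alpha$-separated subset $u_1,\dots,u_k$, so $k=\Theta_K(\alpha^{-m})$. Let $p_j=(\mathbf 1+u_j)/K$.

Joining points at distance at most $2\alpha$ gives a connected graph, since the sphere is connected. So a walk from $u_1$ with at most $2(k-1)$ edges visits every point. Some point is within $\alpha$ of $-u_1$, which gives $2\alpha k\ge1$.

Let $L=\lfloor(H-1)/(13k)\rfloor$. Move $F$ linearly from $0$ to $(L/\alpha)u_1$ in $4kL$ steps. Then follow the walk, scaled by $L/\alpha$, taking $4L$ steps per edge. On first reaching each $(L/\alpha)u_j$, pause for $L$ steps, which form $I_j$. The speed never exceeds $1/2$. The tour ends by step $H-2$, after which $F$ stays constant.

Since $1-\langle u_i,u_j\rangle\ge\alpha^2/2$, we may take $G=L^2\alpha/(2K)$. If $L\ge1$, then $L\ge H/(26k)$, and (2) is at least $cH\alpha^{m+1}$ for some $c=c(K)>0$. Choose $\alpha=(2\epsilon/(cH))^{1/(m+1)}$. Since $\epsilon\ge1$ and $H/\epsilon$ is large, both $\alpha\le1$ and $L\ge1$ hold. More than $nk/2=\Omega_K(n(H/\epsilon)^{m/(m+1)})$ actions are needed. □

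## Proof of Theorem 2

We enforce conservation of probability only at low frequencies in time, which leaves few constraints. Let $k=\lceil\pi H/\epsilon\rceil-2$, so that $2k+2\le2\pi H/\epsilon$. If $k+1\ge H$, keep all the actions of an optimal deterministic Markov policy. Otherwise, let $d(x,t)$ be the probability that this policy plays $x$ at time $t$.

**The Program** Let $\mathcal U$ be the $(2k+1)$-dimensional space of real trigonometric polynomials of degree at most $k$ on $\mathbb Z_{2H}$. Define
$$\Phi_y(U)=\sum_{s,a}\sum_{t=0}^{H-1}y(s,a,t)\Big[U(s,t)-\sum_{s'}P(s'|s,a)U(s',t+1)\Big].$$
Maximize $\sum y(x,t)r(x)$ over $y\ge0$ supported where $d$ is, subject to $\sum y=H$ and
$$\Phi_y(U)=\Phi_d(U)\quad\text{whenever } U(s,\cdot)\in\mathcal U\text{ for all }s.$$
The program is bounded and $d$ is feasible. The constraint for $U\equiv1$ is empty, so the equalities have rank at most $(2k+1)S$. An optimal vertex $y$ therefore has at most that many positive entries, and has objective at least $v(\mathcal A)$. Let $B$ consist of its actions, plus one action at each state left empty. This menu has at most $(2k+2)S$ actions.

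Take $U(s,t)=u(t)$ in the constraints. The differences $u(t)-u(t+1)$ range over all mean-zero elements of $\mathcal U$. Together with $\sum y=H$, this gives
$$\sum_{x,t}y(x,t)w(t)=\sum_{t=0}^{H-1}w(t)\qquad(w\in\mathcal U). \tag{3}$$

**The Loss** The Fejér–Korovkin kernel is a nonnegative cosine polynomial $\mathcal K$ of degree $k$, such that $\mathcal K(z)$ has mean $1$ and $\mathcal K(z)\cos z$ has mean $\cos\frac{\pi}{k+2}$ over a period (Korovkin 1960). Since $k+1<2H$, these means are unchanged on the grid $z=\pi t/H$. Let $Z\in(-H,H]$ take the integer value $t$ with probability $\mathcal K(\pi t/H)/(2H)$. Then
$$\mathbb E|Z|\le H\Big(\mathbb E\sin^2\frac{\pi Z}{2H}\Big)^{1/2}=H\sin\frac{\pi}{2k+4}\le\frac\epsilon2.$$

Define $\tilde V(s,t)=V^B_{H-|t|}(s)$ for $|t|\le H$, regarded as a function on $\mathbb Z_{2H}$. Let $b$ be the indicator of $\{-H,\dots,-1\}$ in $\mathbb Z_{2H}$. For $a\in B_s$, the Bellman inequality and (1) give
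$$r(s,a)\le\tilde V(s,t)-\sum_{s'}P(s'|s,a)\tilde V(s',t+1)+2b(t).$$
By averaging, the same holds for $U(s,t)=\mathbb E\tilde V(s,t-Z)$ and $w(t)=\mathbb E\,b(t-Z)$, which lie in $\mathcal U$ as functions of $t$. Summing against $y$ and using (3) yields
$$v(\mathcal A)\le\Phi_d(U)+2\sum_{t=0}^{H-1}w(t).$$
The first term telescopes to $\mathbb E[U(s_0,0)-U(s_H,H)]$. This is at most $v(B)$, because $0\le U(s,t)\le V_H^B(s)$. Shifting half of the cycle by $Z$ moves exactly $|Z|$ points into the other half, so the second term is $2\mathbb E|Z|\le\epsilon$. □

## Proof of Theorem 3

We cut the episode into windows of length $\ell\approx\epsilon/10$. Even a small error in each window could accumulate, so we reproduce each window *exactly*, after blurring its starting time by $O(\ell)$ steps. We show that a random menu of constant expected size per state can do this. The blur on leaving a window equals the blur on entering it, so we pay for it only once.

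**Flows** Let time range over $\mathbb Z$. Give each state *stop* symbols, which end a run immediately and have $r=0$ and $P=0$. We now let $x=(s,a)$ include stops. A *flow* with *source* $\sigma\ge0$ is a nonnegative summable function $f$ satisfying
$$\sum_af(s,a,t)=\sigma(s,t)+\sum_xf(x,t-1)P(s|x). \tag{4}$$
Runs started according to $\sigma$, under a policy of finite expected duration, generate a flow.

Conversely, $f$ is generated by *its policy*, which chooses $a$ with probability proportional to $f(s,a,t)$. Indeed, that policy generates a flow $f'\le f$, and $f-f'$ has zero source. The mass of $f-f'$ at time $t$ is then nonincreasing and summable over $\mathbb Z$, hence zero.

A *kernel* is a probability distribution on $\mathbb Z$, and $*$ denotes convolution in time. Write $\|\kappa\|_\theta=\sum_t\kappa(t)e^{\theta|t|}$, which is submultiplicative under convolution. The kernel $\Lambda_\lambda(t)=\tanh(\lambda/2)e^{-\lambda|t|}$ has mean absolute value at most $1/\lambda$. It also satisfies $\|\Lambda_\lambda\|_\theta\le\lambda/(\lambda-\theta)$ for $0\le\theta<\lambda$.

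**Cost** Write $\operatorname{cost}(f)\le c$ if $f$ is a finite convex combination $\sum w_if_i$ of flows *with the same source as $f$*, where $f_i$ uses at most $n_i\ge1$ non-stop actions at every state and $\sum w_in_i\le c$. Convolution with a nonnegative summable function does not increase cost. Cost is convex among flows with a common source. It is also subadditive under sums, as we see by drawing the two components independently.

If the source of $f'$ is $f(\cdot,\bot,\cdot)$ for a stop $\bot$, their *concatenation* deletes these entries of $f$ and adds $f'$. Cost is subadditive here too. Draw components $f_i$ and $f'_j$ independently, and follow the policy of $f'_j$ once that of $f_i$ selects $\bot$. The second stage is linear in its source, so its average over $i$ is exactly $f'_j$.

**Lemma 1. (Thinning)** *Let $f$ be a flow whose source vanishes before some time. Let $\Theta$ be a finite set of reals, at least one positive, on which $\hat f(x,\theta)=\sum_tf(x,t)e^{\theta t}$ is finite. Suppose that $f$ is generated by a stationary policy, or that $|\Theta|=1$. Then some finite mixture of stationary policies, each using at most $|\Theta|+1$ actions per state, generates from the same source a flow $g$ with $\hat g\le\hat f$ on $\Theta$.*

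*Proof.* If $\Theta=\{\theta\}$, first pass to the stationary policy proportional to $\hat f(s,a,\theta)$. Its transform is the least nonnegative solution of a linear system that $\hat f$ also solves, by (4). So we may assume that the policy is stationary.

At unvisited states, keep any one choice. Fix a visited state $s$, with choice probabilities $\alpha_a>0$. Suppose $a$ is chosen there at time zero, and let $\tau$ be the time of return to $s$. Put $q_a(\theta)=\mathbb E[e^{\theta\tau};\tau<\infty]$, and let $w_a(x,\theta)$ be the transform of the flow before that return. Splitting runs at their visits to $s$ gives
$$\hat f(x,\theta)=u(x,\theta)+c(\theta)\frac{\sum_a\alpha_aw_a(x,\theta)}{1-\sum_a\alpha_aq_a(\theta)}.$$
Here $u$ and $c$ describe the run up to its first visit to $s$, and do not depend on $\alpha$. Since $\hat f$ is finite, all terms are finite and the denominator is positive.

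Consider the polytope of distributions on the support of $\alpha$ that preserve $\sum_a\alpha_aq_a(\theta)$ for every $\theta\in\Theta$. The transform is affine on this polytope, and each vertex has at most $|\Theta|+1$ positive entries. Write $\alpha$ as a mixture of vertices, and repeat at the next state within each component. The resulting flows are summable because they have a finite transform at a positive $\theta$. □

The next lemma shows that a suitably delayed nonstationary policy is, from some time on, a stationary policy with a few extra memory states.

**Lemma 2. (Phase clock)** *Let $\lambda>0$ and positive integers $W,N$ satisfy $(60\lambda W)^2\le N\le2W$. There is a kernel $\Gamma$, depending only on $W$ and $N$, with $\|\Gamma\|_\lambda\le e^{1/10}$ and the following property. If a flow $f$ has source $\sigma$ and vanishes after time $W$, then some flow $g$ with source $(\Gamma*\sigma)\mathbf 1[t>-W]$ satisfies*
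$$\operatorname{cost}(g)\le3N,\qquad\Lambda_\lambda*g\le\tfrac54\,\Lambda_\lambda*\Gamma*f.$$

*Proof.* Put $p=N/(2W+1)$, $q=1-p$ and $\operatorname{Bin}(m,i)=\binom mip^iq^{m-i}$. A geometric variable $X\ge1$ with parameter $p$ satisfies
$$\mathbb Ee^{u(pX-1)}\le e^{-u}/(1-u)\le e^{u^2}\qquad(|u|\le1/2).$$
Let $T$ be a constant plus a sum of at most $N$ independent such variables. For $u=1/(2\sqrt N)$ we get $\mathbb Ee^{up|T-\mathbb ET|}\le2e^{1/4}<e$. Since $up\ge10\lambda$, Jensen's inequality gives
$$\mathbb Ee^{\lambda|T-\mathbb ET|}\le e^{1/10}. \tag{5}$$
Let $\Gamma(t)=p\operatorname{Bin}(t+2W,N-1)$ for $t\ge-2W$. This is the law of a centered sum of $N$ geometric variables, so $\|\Gamma\|_\lambda\le e^{1/10}$.

For $0\le i<N$, let $y_i(x)$, $z_i(x)$ and $\sigma_i(s)$ be the sums over $h\le W$ of $f(x,h)$, $f(x,h-1)$ and $\sigma(s,h)$ respectively, each weighted by $p\operatorname{Bin}(W-h,N-1-i)$. Put $z_N=0$ and $\beta_i(t)=\operatorname{Bin}(t+W,i)$. For $t\ge-W$, Vandermonde's identity gives
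$$(\Gamma*f)(x,t)=\sum_iy_i(x)\beta_i(t),\qquad(\Gamma*\sigma)(s,t)=\sum_i\sigma_i(s)\beta_i(t). \tag{6}$$
Equation (4) gives
$$\sum_ay_i(s,a)=\sigma_i(s)+\sum_xz_i(x)P(s|x). \tag{7}$$
If $x$ is not a stop, then $f(x,W)=0$, and Pascal's rule gives $y_i(x)=qz_i(x)+pz_{i+1}(x)$.

Now augment each state with a phase $i$, and let every action either keep or advance the phase. For $t\ge-W$, define $F$ in phase $i$ by giving mass

- $qz_i(x)\beta_i(t)$ to playing $x$ and keeping the phase,
- $pz_{i+1}(x)\beta_i(t)$ to playing $x$ and advancing, and
- $y_i(x)\beta_i(t)$ to each stop $x$.

For $t>-W$ we have $\beta_i(t)=q\beta_i(t-1)+p\beta_{i-1}(t-1)$. The inflow to $(s,i)$ is therefore $\beta_i(t)\sum_xz_i(x)P(s|x)$. By (7), $F$ is a flow with source $\sigma_i(s)\beta_i(t)$ for $t>-W$, plus some source at time $-W$. Its policy is stationary, since all choices in phase $i$ share the factor $\beta_i(t)$.

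Each coordinate of $F$ is a multiple $c$ of the law of a variable $T$ satisfying (5). Apply Lemma 1 with $\Theta=\{-\lambda,\lambda\}$ to obtain a flow $G$. In that coordinate, writing $m=\mathbb ET$,
$$(\Lambda_\lambda*G)(t)\le\Lambda_\lambda(0)\min_\pm e^{\mp\lambda t}\hat G(\pm\lambda)\le ce^{1/10}\Lambda_\lambda(t-m),$$
whereas
$$(\Lambda_\lambda*F)(t)\ge c\,\Lambda_\lambda(t-m)\,\mathbb Ee^{-\lambda|T-m|}\ge ce^{-1/10}\Lambda_\lambda(t-m).$$
The ratio is at most $e^{1/5}<5/4$. Obtain $g$ from $G$ by discarding the runs that start at time $-W$ and forgetting the phases. Each component uses at most $3N$ actions per state, and (6) gives the remaining claims. □

We now turn this one-sided approximation into an exact representation.

**Lemma 3. (Exact windows)** *There are absolute constants $C_0$ and $\ell_0$ such that, for every integer $\ell\ge\ell_0$, some kernel $\varphi$ with $\sum_t|t|\varphi(t)\le5\ell$ has the following property. Let $d$ be any flow that starts at time $0$ from a state distribution $\nu$, follows a deterministic Markov policy for at most $\ell$ steps, and stops. Then $\operatorname{cost}(\varphi*d)\le C_0$.*

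*Proof.* Let $J=\lceil\log_2\ell\rceil$. For $1\le j\le J$, set
$$\lambda_j=\frac{2j^2}{\ell},\qquad\theta_j=\frac1{2j\ell},\qquad W_j=60j^4\ell,\qquad N_j=(7200j^6)^2.$$
Then $N_j=(60\lambda_jW_j)^2$, and $N_j\le2W_j$ for all $j\le J$ if $\ell_0$ is a large enough integer. Let $\Gamma_j$ be the kernel from Lemma 2. With $\delta_0$ the point mass at zero, define
$$\rho_j=(1-j^{-3})\delta_0+j^{-3}\Lambda_{\theta_j},\qquad\kappa_j=\rho_j*\Lambda_{\lambda_j}*\Gamma_j,\qquad\varphi_j=\kappa_1*\dots*\kappa_j,$$
and $\varphi_0=\delta_0$. The mean absolute value of $\kappa_j$ is at most $j^{-3}/\theta_j+1.1/\lambda_j=2.55\,\ell/j^2$. Hence that of $\varphi=\varphi_J$ is at most $5\ell$.

*The recursion.* Starting from $f_1=d$, we construct flows $f_j$ with source $\nu\times\varphi_{j-1}$ such that
$$2^{-j}\varphi_{j-1}*d\le f_j\le2^j\varphi_{j-1}*d. \tag{8}$$
Given $f_j$, we will find a flow $g_j$ with source $\nu\times\varphi_j$ and
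$$g_j\le\tfrac32\kappa_j*f_j,\qquad\operatorname{cost}(g_j)\le3N_j+4. \tag{9}$$
Then $f_{j+1}=2\kappa_j*f_j-g_j$ is a flow with source $\nu\times\varphi_j$ that satisfies (8) for $j+1$.

In particular, $f_{J+1}$ uses only actions of $d$, so its cost is at most $\ell$. Unrolling $\kappa_j*f_j=\frac12g_j+\frac12f_{j+1}$ gives
$$\operatorname{cost}(\varphi*d)\le\sum_{j=1}^J2^{-j}(3N_j+4)+2^{-J}\ell,$$
which is bounded by an absolute constant. It remains to prove (9).

*Constructing $g_j$.* Drop the subscript $j$, and write $\psi=\varphi_{j-1}$ and $\Lambda=\Lambda_\lambda$. We use Lemma 2 for most runs, and crude policies for the rest.

Let $f^\circ$ agree with $f$ before time $W$, send all mass present at time $W$ to a new stop $\bot'$, and vanish afterwards. Apply Lemma 2 to $f^\circ$ to get $g^\circ$.

Next apply Lemma 1 twice with $\Theta=\{\theta\}$. Applied to $d$, it gives a *default* mixture with flow $g^{\rm def}$. Applied to the continuation, under the policy of $f$, of the mass present at time $W$, it gives a *late* mixture with flow $g^{\rm late}$.

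The source of $g^\circ$ falls short of $\nu\times(\Gamma*\psi)$ by $\nu\times\chi$. Here $\chi$ is the law of $U+Y$ restricted to the event $\{U>W\text{ or }U+Y\le-W\}$, for independent $U\sim\psi$ and $Y\sim\Gamma$. Form a flow $G$ by following $g^\circ$, continuing with the late mixture after $\bot'$, and adding $\chi*g^{\rm def}$. It has source $\nu\times(\Gamma*\psi)$ and cost at most $3N+4$.

The flow of the late mixture is a monotone, linear and shift-invariant function of its source. So the inequality of Lemma 2, applied to all coordinates including $\bot'$, yields
$$\Lambda*G\le\tfrac54\Lambda*\Gamma*f+\Lambda*\xi,\qquad\xi=\tfrac54\Gamma*g^{\rm late}+\chi*g^{\rm def}.$$
Set $g_j=\rho*\Lambda*G$. Then (9) follows if $\rho*\Lambda*\xi\le\frac14\kappa*f$.

*Absorbing the remainder.* Fix $x$ with $D=\sum_td(x,t)>0$, since all other coordinates vanish. Put
$$\theta'=\frac1{(2j-1)\ell},\qquad A=(16j)^j,\qquad\eta=e^{-(\theta'-\theta)W}\le e^{-15j^2}.$$
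For $i\le j$, both $\|\Gamma_i\|_{\theta'}$ and $\|\Lambda_{\lambda_i}\|_{\theta'}$ are at most $2$. For $i<j$, we have $\|\rho_i\|_{\theta'}\le2j$. Hence $\|\psi\|_{\theta'}\le(8j)^j$. Also $\|d(x,\cdot)\|_{\theta'}\le3D$, so (8) gives $\|f(x,\cdot)\|_{\theta'}\le3AD$.

The continuation that defines $g^{\rm late}$ is at most $f\,\mathbf 1[t\ge W]$, and the event that defines $\chi$ forces $|U|+|Y|\ge W$. Therefore
$$\|g^{\rm late}(x,\cdot)\|_\theta\le3A\eta D,\qquad\|\chi\|_\theta\le2A\eta,\qquad\|g^{\rm def}(x,\cdot)\|_\theta\le3D.$$
It follows that $\|\xi(x,\cdot)\|_\theta\le14A\eta D$. Both $\Lambda(t)$ and $(\Lambda_\theta*\Lambda)(t)$ are at most $(j^2/\ell)e^{-\theta|t|}$, so
$$(\rho*\Lambda*\xi)(x,t)\le14j^2A\eta\,\frac{De^{-\theta|t|}}{\ell}. \tag{10}$$

For any kernel $\omega$, Jensen's inequality gives $(\Lambda_\theta*\omega)(t)\ge\Lambda_\theta(t)/\|\omega\|_\theta$. Take $\omega=\Lambda*\Gamma*\psi*d(x,\cdot)/D$, for which $\|\omega\|_\theta\le12(8j)^j$. Using (8), $\rho\ge j^{-3}\Lambda_\theta$ and $\Lambda_\theta(0)\ge1/(8j\ell)$, we obtain
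$$(\kappa*f)(x,t)\ge\frac1{96j^4A}\,\frac{De^{-\theta|t|}}{\ell}. \tag{11}$$
The ratio of (10) to (11) is at most $1344j^6(16j)^{2j}e^{-15j^2}$. This is below $1/4$ for all $j\ge1$, as one checks using $\ln j\le j-1$. □

**Joining the Windows** Let $\ell=\lfloor\epsilon/10\rfloor$. If $\ell<\ell_0$, keep the at most $H\le10\ell_0H/\epsilon$ actions per state of an optimal deterministic Markov policy.

Otherwise, let $d^*$ be the flow of that policy, stopping at time $H$. It is a concatenation of $m=\lceil H/\ell\rceil$ time-shifted flows of the kind in Lemma 3. The kernel $\varphi$ is the same for all of them, so $\varphi*d^*$ is the concatenation of their convolutions with $\varphi$. Thus $\varphi*d^*=\sum w_if_i$, where each $f_i$ has source $\mu\times\varphi$ and uses a menu $B_i$ with at most $n_i$ actions per state, and $\sum w_in_i\le C_0m$.

In a real episode, an agent with menu $B_i$ can draw $Z\sim\varphi$ and follow the policy of $f_i$ as if the episode began at time $Z$. If the policy stops early, the agent continues arbitrarily. Let $T_i$ be the stopping time on this shifted clock. The real deadline removes at most
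$$(T_i-Z-H)^+\le(T_i-H)^++(-Z)^+$$
reward. Averaged over $i$, the untruncated reward is $v(\mathcal A)$ and $T_i-H$ has law $\varphi$. Hence
$$\sum_iw_i\operatorname{loss}(B_i)\le\mathbb E|Z|\le5\ell.$$
Some $i$ therefore satisfies $\operatorname{loss}(B_i)/(5\ell)+n_i/(C_0m)\le2$. Its menu has loss at most $\epsilon$ and at most $2C_0m=O(H/\epsilon)$ actions per state. □

## Proof of Corollary 1

Take any set of pairs $(s,h)$ with $1\le h\le H$. For each pair, add a path of $H-h$ forced, unrewarded steps leading to $s$, and start the episode on a uniformly chosen path. Apply Theorem 3 with loss $\epsilon/2$. By Markov's inequality, the resulting menu loses at most $\epsilon$ on at least half of the pairs. Repeat on the remaining pairs, and take the union of the at most $1+\log_2(SH)$ menus. □

## Conclusion

For $1\le\epsilon\le H$ and enough states and outcomes, no quantitative guarantee for ELI or any other method can promise fewer than order $SH/\epsilon$ actions in general. Round robin with an ideal expert attains this order. Gains beyond a constant factor must therefore come from the structure of a particular domain, or from coping with an imperfect expert or an unknown model.

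Our upper bounds show which menus exist, and do not show that ELI finds them. We leave open whether the exponent in Theorem 1(b) is tight for fixed $K$, and whether the logarithm in Corollary 1 is necessary.
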